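# Limits of Equations of Motion for Deep Neural Networks: An Exponential Floor for the Discretization Error

Claude

*Autonomous unpublished manuscript*

## Abstract

Miyagawa (2022) adds a counter term to gradient flow and obtains an "Equation of Motion" (EoM) that follows gradient descent to any prescribed order in the learning rate $\eta$. We determine how much discretization error a counter term can remove. Fix any softmax classifier with locally analytic, nonzero features, or any polynomial loss of degree at least three. For every small $\eta$, every counter term that is holomorphic and bounded on a suitable fixed complex domain leaves a one-step error of at least $e^{-C/\eta}$. The counter term may be tuned to $\eta$ and need not come from a power series. The bound matches the classical upper bound up to the constant in the exponent, for each individual loss and on every cube of weights. Consequently, the largest learning rate that higher-order counter terms allow at accuracy $\epsilon$ is $\Theta(1/\log(1/\epsilon))$. We also show that, near a nondegenerate minimum of a scale-invariant loss, the EoM of every fixed order lets the weight norm collapse.

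## 1 Introduction

A differential equation is a useful model of training only as far as its solutions follow the algorithm. Gradient flow (GF) misses one step of gradient descent (GD) by $O(\eta^2)$. Miyagawa [1] corrects GF by a series of counter terms, each of which removes one more power of $\eta$. For a target error $\epsilon$, the permitted learning rate grows from order $\epsilon^{1/2}$ to order $\epsilon^{1/3}$ with the first term, and it grows further with later terms. Appendix G of [1] cautions that the series need not converge.

Where does this improvement end? Studying the series alone cannot answer the question, because a better counter term might exist. Indeed, Section 3.2 gives a quadratic vector field whose series diverges although an exact, bounded, holomorphic counter term exists. We show that this does not happen for the standard losses of deep learning.

We make four contributions.

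1. We prove the lower bound $e^{-C/\eta}$ for all counter terms in a natural analytic class and all small $\eta$ (Theorem 3.1). This is our main result. It is tight up to the value of $C$.
2. We find the limit of the learning rate bounds of [1], optimized over the order (Corollary 4.3).
3. We verify the hypothesis of the lower bound for softmax classifiers and common regression networks, with no genericity assumption on the data (Theorem 5.1).
4. We show that no fixed order of the counter term prevents the collapse of scale-invariant weights near a nondegenerate minimum when $\eta\lambda$ is small, where $\lambda$ is the weight decay (Theorem 5.2).

## 2 Related Work

Counter terms come from backward error analysis [2], and the first one is widely used in deep learning [3, 4]. Neishtadt [5] proved that analytic near-identity maps are exponentially close to flows. Explicit versions appear in [2, 6]. These results are upper bounds.

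Known obstructions are of several kinds. Elkabetz and Cohen [7] construct a worst-case loss for uncorrected GF. The splitting of homoclinic orbits separates maps from flows [8, 9], but gradient flows have no homoclinic orbits. In one complex variable, Baker [10] and Szekeres [11] proved non-embeddability theorems at parabolic fixed points, and the Écalle–Voronin invariants [12] describe the obstruction. Models for large learning rates [13, 14] concern a different regime. We know of no earlier quantitative lower bound that covers arbitrary analytic counter terms and every loss in the classes considered here.

Our proof borrows three ideas. Comparing two solutions of a difference equation near a complex-time singularity is Lazutkin's method, made rigorous by Gelfreich [9]. Our final contradiction is an argument in the spirit of [10–12]. Potential theory was used by Pérez-Marco [15] to spread divergence from one parameter value to almost all of them. In addition, Sao [16] has related the complex zeros of the softmax partition function to step sizes, through the Taylor radius of the loss. The same zeros supply our singularities.

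## 3 Error Floor for Equations of Motion

### 3.1 Setting and Definitions

Let $f$ be the loss, $\lambda\ge0$, and $g(\theta)=\nabla f(\theta)+\lambda\theta$. One step of GD is $\Phi(\theta)=\theta-\eta g(\theta)$. A counter term $\xi$ defines the EoM $\dot\theta=X(\theta)$, where $X=-g-\eta\xi$. Write $\exp(\eta X)$ for its time-$\eta$ map. The one-step discretization error, denoted $\boldsymbol e_1$ in [1], is
$$E_X(\theta)=\exp(\eta X)(\theta)-\Phi(\theta).$$

Fix a closed cube $B\subset\mathbb R^d$ of positive volume, however small, and let $\langle\cdot\rangle_B$ denote the average over $B$. Assume that $g|_B$ extends holomorphically to a connected open set $D\subset\mathbb C^d$ containing $B$. Dot products are complex bilinear. We consider two types of loss.

- **(P) Polynomial.** On $B$, the loss is a real polynomial of degree $m+1\ge3$, and $D=\mathbb C^d$.
- **(M) Transverse pole.** Near some $\theta_*\in\mathbb C^d$ there are a holomorphic function $Z$ and a holomorphic vector field $G$ with $Z(\theta_*)=0$ and $\nabla Z(\theta_*)\cdot G(\theta_*)\ne0$. All nearby points with $Z\ne0$ belong to $D$, and $g=G/Z^k$ at those points, for an integer $k\ge1$.

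### 3.2 No Admissible Counter Term Beats the Exponential Rate

**Theorem 3.1 (Error floor).** *Assume (P) or (M). There is a compact set $K\subset D$ with the following property. For every connected open $\Omega$ with $B\cup K\subset\Omega\Subset D$, there are $c_0,C_0,\eta_0>0$ such that*
$$\big\langle\log|E_X|\big\rangle_B\ \ge\ -\frac{C_0}{\eta}$$
*for every $0<\eta\le\eta_0$ and every holomorphic $X:\Omega\to\mathbb C^d$ with $\eta\sup_\Omega|X|\le c_0$.*

The proof is in Appendices A.1–A.3. From now on we fix such an $\Omega$ and call these fields $X$ *admissible*.

**Discussions.** The theorem gives $\sup_B|E_X|\ge e^{-C_0/\eta}$. Our constants also ensure $|E_X|\le1$ on $B$. By Markov's inequality, a uniformly random initialization in $B$ therefore has error at least $e^{-C_0/(p\eta)}$ with probability at least $1-p$. No regularity of $X$ in $\eta$ is assumed, and the size condition only limits the displacement in one step to a small constant.

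The idea is as follows. Some trajectory of GF has a power-law singularity in complex time. An accurate EoM provides initial data on both sides of that singular time, from which we run GD forward and backward. If the error beats every exponential, the two solutions agree in a rescaled limit. They then form a single-valued function with impossible behavior at infinity.

The gradient structure matters in (P). For the non-gradient field $g(x)=(x_1,x_1x_2)$, direct integration shows that
$$X(x)=\frac{\log(1-\eta)}{\eta}\Big(x_1,\ x_2\sum_{j\ge1}\frac{(\eta x_1)^j}{1-(1-\eta)^j}\Big)$$
has $E_X=0$. On any bounded domain this field is holomorphic and uniformly bounded for small $\eta>0$. Yet its expansion in $\eta$ cannot converge uniformly near $x=0$, because the poles $\eta=1-e^{2\pi i/j}$ of its coefficients accumulate at zero. Thus divergence of the series does not imply an error floor.

## 4 Discretization Error of Higher-order Counter Terms

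Assume (P) or (M) throughout this section. Theorem 3.3 and Corollary 4.1 of [1] provide $\xi_0=\frac12(Dg)g,\ \xi_1,\dots$ such that the *EoM of order $n$*,
$$X_n=-g-\sum_{j=0}^{n-1}\eta^{j+1}\xi_j,$$
has error $O(\eta^{n+2})$. Each $\xi_j$ is a polynomial in $g$ and its derivatives, so it is holomorphic on $D$. We use the standard estimate [2, Theorem IX.7.5]: on each compact subset of $D$ there is an $M$ with
$$|\xi_j|\le(Mj)^j\qquad(j\ge1).\tag{1}$$
All proofs for this section are in Appendix A.4.

### 4.1 Optimal Truncation Attains the Floor

**Corollary 4.1 (Best achievable error).** *There is $c>0$ such that, for all small $\eta$,*
$$e^{-C_0/\eta}\le\inf_{X\ \mathrm{admissible}}\ \sup_B|E_X|\le e^{-c/\eta}.$$

The upper bound is classical and is achieved by $X_n$ with $n$ proportional to $1/\eta$. The lower bound forces the coefficients to be large, and it limits the gaps between the large ones.

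**Corollary 4.2 (Growth of counter terms).** *There are $a,c>0$ such that, for every large $n$, some $j\in[an,n)$ satisfies $\langle\log|\xi_j|\rangle_B\ge j\log(cj)$.*

### 4.2 Learning Rate Bounds

Let $\eta_*(\epsilon)$ be the supremum of those $\bar\eta$ for which some order $n$ satisfies
$$|E_{X_n}|\le\epsilon\quad\text{and}\quad|X_n|\le1/\epsilon\qquad\text{on }B,\ \text{for all }0<\eta\le\bar\eta.$$
The second condition only excludes equations with enormous velocities. The order is unrestricted, and both conditions involve real weights only.

**Corollary 4.3 (Limit of the learning rate bounds).** *As $\epsilon\to0$, we have $\eta_*(\epsilon)=\Theta\big(1/\log(1/\epsilon)\big)$.*

This is where the sequence $\epsilon^{1/2},\epsilon^{1/3},\dots$ of [1, Section 4.2] ends, even for a single step of GD.

## 5 Application: Translation- and Scale-invariant Layers

### 5.1 Softmax and Other Output Layers

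Fix a finite training set. Let $\psi$ denote the hidden weights and $\phi_i(\psi)$ the feature vector of sample $i$. Assume that the features are real-analytic near the projection of $B$ and are not all identically zero. The other weights below are independent of $\psi$.

**Theorem 5.1 (Networks with an error floor).** *For every $\lambda\ge0$ and all labels, each of the following losses satisfies (P) or (M):*

*(a) softmax cross-entropy with at least two classes and logits $W\phi_i(\psi)$;*

*(b) squared loss with outputs $\sum_j a_j\sigma(w_j\cdot\phi_i(\psi))$, where $\sigma$ is tanh, sigmoid or swish;*

*(c) squared loss with outputs that are polynomials on $B$, not all affine.*

The proof is in Appendix A.5. Case (a) includes the network used in the experiments of [1], and transformers with analytic activations and an untied output layer. Case (c) includes deep linear networks. Cases (a) and (c) apply to ReLU networks on cubes inside an activation region, provided the stated nontriviality conditions hold there.

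This is consistent with the very accurate decay rates in Table 1 of [1]. If $P$ projects onto the translation direction of the softmax layer, then $P\Phi(\theta)=(1-\eta\lambda)P\theta$. That component of GD is exactly a linear flow when $\eta\lambda<1$. The same layer nevertheless forces an error floor for the full weight vector.

### 5.2 Scale-invariant Layers

Corollaries 5.1 and 5.2 of [1] use the first counter term to recover a nonzero equilibrium norm and the angular update $\sqrt{2\eta\lambda}$, assuming that an equilibrium is reached. We examine what happens near a minimum. This result needs no analyticity.

**Theorem 5.2 (Collapse at every order).** *Let $f$ be smooth on $\mathbb R^d\setminus\{0\}$, with $f(c\theta)=f(\theta)$ for $c>0$. Let $p$ be a nondegenerate local minimizer on the unit sphere. For every $n\ge0$ there are $\mu_n\in(0,1)$ and an open cone around $p$ such that the following holds whenever $0<\eta\lambda\le\mu_n$. Every solution of $\dot\theta=X_n(\theta)$ starting in the cone satisfies*
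$$\frac{\theta(t)}{|\theta(t)|}\to p,\qquad \frac12\le\frac{|\theta(t)|}{|\theta(0)|}e^{\lambda_nt}\le2,\qquad\lambda_n=\frac1\eta\sum_{i=1}^{n+1}\frac{(\eta\lambda)^i}{i}.$$
*In contrast, the direction of GD converges to $p$ only if an iterate lies exactly on the ray through $p$.*

The proof is in Appendix A.6. The statement about GD is a familiar instability (compare [17]), included for contrast. On this cone, the limiting norm and the limiting angular update of the EoM are both zero. The derivation of $\sqrt{2\eta\lambda}$ in [1] divides by the limiting norm, so it does not apply here, and passing to a higher fixed order does not repair it.

## 6 Conclusion and Limitations

For each loss in Theorem 5.1, the best admissible EoM has error $e^{-\Theta(1/\eta)}$. The truncated series of [1] is therefore optimal up to the constant in the exponent.

We do not determine that constant. It depends on the loss, $B$ and $\Omega$, and our compactness argument gives no numerical value. Theorem 3.1 does not cover counter terms that are merely smooth, or that are holomorphic and bounded only near $B$. It bounds the first-step error, and hence the maximum error along a trajectory, but not the error at a prescribed later step. We do not treat stochastic gradients or momentum.

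## Appendix A: Proofs

Write $V=-g$. Complex times lie on the Riemann surface of the logarithm.

### A.1 A Singular Trajectory of Gradient Flow

**Lemma A.1.** *Put $\nu=-1/(m-1)$ and $\theta_*=0$ in case (P), and $\nu=1/(k+1)$ in case (M). There are $v\neq0$, $b\in(0,1)$, $r_0,\epsilon_0>0$, and a rational vector field $V_0$, homogeneous of degree $1-1/\nu$, with the following properties on $S=\{0<|t|<r_0,\ |\arg t|<2\pi\}$.*

*(i) For $|u-v|\le\epsilon_0$, we have $\theta_*+t^\nu u\in D$ and, uniformly,*
$$t^{1-\nu}V(\theta_*+t^\nu u)=V_0(u)+O(|t|^b).$$

*(ii) The equation $\gamma'=V(\gamma)$ has a holomorphic solution $\gamma(t)=\theta_*+t^\nu(v+O(|t|^b))$.*

*(iii) The matrix $A=DV_0(v)$ is diagonalizable, with real eigenvalues at least $\nu-1$.*

*Proof in case (M).* Put $\ell=\nabla Z(\theta_*)$, $G_*=G(\theta_*)$ and $a=\ell\cdot G_*$. Solve
$$\frac{d\theta}{dz}=\frac{G}{\nabla Z\cdot G},\qquad\frac{dt}{dz}=-\frac{z^k}{\nabla Z\cdot G},\qquad\theta(0)=\theta_*,\quad t(0)=0.$$
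Then $Z(\theta(z))=z$, so $d\theta/dt=V$. Moreover, $t=-z^{k+1}(1+O(z))/((k+1)a)$. Hence $z$ is a convergent power series in $t^\nu$ with leading term $ct^\nu$, where $c^{k+1}=-(k+1)a$.

This gives (ii) with $v=cG_*/a$ and $b=\nu$. Since $\ell\cdot v=c\ne0$, property (i) holds with $V_0(u)=-G_*/(\ell\cdot u)^k$. Finally, $A=(\nu-1)G_*\ell^\top/a$ is $\nu-1$ times a projection, which proves (iii).

*Proof in case (P).* Let $f_0$ be the top-degree part of $f$ and set $V_0=-\nabla f_0$. Then (i) holds for any $b\le|\nu|$.

Let $p$ maximize $|f_0|$ on the real unit sphere. Then $\nabla f_0(p)=ap$ with $a=(m+1)f_0(p)\ne0$. By Euler's identity, the symmetric matrix $\nabla^2f_0(p)/a$ has eigenvalue $m$ on $p$. By second-order optimality, its eigenvalues on $p^\perp$ are at most $1$. Take $v=cp$ with $c^{m-1}=-\nu/a$. Then $V_0(v)=\nu v$ and $A=\nu\nabla^2f_0(p)/a$. The eigenvalues of $A$ are at least $m\nu=\nu-1$, which proves (iii).

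Substituting $\gamma=t^\nu(v+w)$ gives $tw'=(A-\nu I)w+\mathcal N(w,t)$, where
$$\mathcal N=O(|w|^2+|t|^{|\nu|}),\qquad\partial_w\mathcal N=O(|w|+|t|^{|\nu|}).$$
Choose $b\in(0,|\nu|)$ that is not an eigenvalue of $A-\nu I$. On the eigenspace with eigenvalue $\alpha$, consider the equation
$$w_\alpha(t)=t^\alpha\int_{t_\alpha}^ts^{-\alpha-1}\mathcal N_\alpha(w(s),s)\,ds,$$
where $t_\alpha=0$ if $\alpha<b$ and $t_\alpha=r_0/2$ if $\alpha>b$. Integration along rays and arcs shows that these linear integral operators are bounded in the norm $\sup_S|t|^{-b}|\cdot|$, uniformly in $r_0$. On the unit ball of holomorphic functions for this norm, the size and Lipschitz constant of $\mathcal N$ are $O(r_0^b+r_0^{|\nu|-b})$. For small $r_0$, the contraction principle gives (ii). ∎

Fix $0<r<\min(1,r_0)/20$ so small that the term $O(|t|^b)$ in (ii) is at most $\epsilon_0/4$ for $|t|\le10r$. Define
$$\mathcal O=\{r/4<|t|<5r,\ -\pi/4<\arg t<5\pi/4\},\qquad K=\gamma(\overline{\mathcal O}).$$

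### A.2 Propagation of Smallness

We include a proof of the following standard fact.

**Lemma A.2.** *Let $U\subset\mathbb C^d$ be connected and open with $B\subset U$, and let $K'\subset U$ be compact. There is $\omega>0$ such that every holomorphic $F:U\to\mathbb C^d$ with $|F|\le1$ satisfies*
$$\sup_{K'}\log|F|\le\omega\langle\log|F|\rangle_B.$$

*Proof.* The function $u=\log|F|$ is plurisubharmonic and nonpositive. Divide $B$ into a fixed number of small congruent cubes. On one of them, the average of $u$ is at most $\langle u\rangle_B$. Rescale that cube to $[-1,1]^d$. If the subdivision is fine enough, the closed polydisc of radius $2$ lies in $U$.

Seen from points near $i$, harmonic measure for the upper half-disc of radius $2$ has density bounded below on $[-1,1]$. Applying the sub-mean inequality one variable at a time gives $u\le c\langle u\rangle_B$ on a fixed ball around $(i,\dots,i)$.

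If a ball of radius $4\rho$ lies in $U$, the three-circles theorem on complex lines through its center shows that the supremum of $u$ at radius $2\rho$ is at most half its supremum at radius $\rho$. Finitely many chains of such balls reach all of $K'$. ∎

### A.3 Proof of Theorem 3.1

**Step 1: Reduction to a neighborhood of $K$.** Choose connected open sets with $B\cup K\subset\Omega_2\Subset\Omega_1\Subset\Omega$. Put
$$c_0=\tfrac18\min\{1,\operatorname{dist}(\Omega_1,\partial\Omega)\}.$$
For admissible $X$ and small $\eta$, the error $E_X$ is holomorphic on $\Omega_1$ and satisfies $|E_X|\le1$ there.

Suppose that the theorem fails. Then there is a sequence of pairs $(\eta,X)$ with $\eta\to0$ and $\eta\langle\log|E_X|\rangle_B\to-\infty$. By Lemma A.2, $\delta:=\sup_{\Omega_2}|E_X|$ satisfies
$$\eta\log\delta\to-\infty.\tag{2}$$

Along one step starting in $\Omega_1$, Cauchy's estimate gives $\eta\|DX\|\le1/7$. Gronwall's inequality then yields
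$$|\exp(\eta X)(\theta)-\theta-\eta X(\theta)|\le\tfrac12\eta|X(\theta)|.$$
Thus $|X|\le2|V|+2\delta/\eta$ on $\Omega_2$. Applying Cauchy's estimate again gives $\exp(\eta X)=\mathrm{id}+\eta X+O(\eta^2)$ on a fixed neighborhood of $K$. On that neighborhood,
$$X=V+O(\eta).\tag{3}$$

For the rest of the proof, use a norm in which an eigenbasis of $A$ is orthonormal. This affects only constants. We choose a large constant $R$ and then let $\eta\to0$. Constants $C$ and $O(\cdot)$ are independent of both $R$ and $\eta$. All times satisfy $R\eta/4\le|t|\le6r$ and $|\arg t|\le1.8\pi$. Set
$$\varepsilon(t)=|t|^b+(\eta/|t|)^{1/2},\qquad\|x\|_t=|t|^{1-\nu}|x|.$$

**Step 2: An approximate orbit of GD.** Let
$$\beta=\frac{1-\nu}2,\qquad T(t)=t+\beta\eta\log(t/\eta),\qquad\hat\gamma(t)=\gamma(T(t)).$$
Since $T(t)/t=1+O((\eta/|t|)^{1/2})$, we have $\hat\gamma(t)=\theta_*+t^\nu(v+O(\varepsilon(t)))$. Also,
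$$\tau:=T(t+\eta)-T(t)=\eta+\beta\eta^2/t+O(\eta^3|t|^{-2}).$$
Cauchy's estimates allow us to differentiate Lemma A.1(ii). Taylor's formula therefore gives
$$\begin{aligned}\hat\gamma(t+\eta)-\Phi(\hat\gamma(t))&=(\tau-\eta)\gamma'(T)+\tfrac12\tau^2\gamma''(T)+O(\eta^3|t|^{\nu-3})\\&=\nu\big(\beta+\tfrac{\nu-1}2\big)\eta^2t^{\nu-2}v+O\big(\eta^2|t|^{\nu-2}\varepsilon(t)\big).\end{aligned}$$
The leading term vanishes by the choice of $\beta$.

Let $\mathcal B_t$ be the closed ball with center $\hat\gamma(t)$ and $\|\cdot\|_t$-radius $(\eta|t|)^{1/2}$. On the concentric ball of twice that radius, Lemma A.1(i) and Cauchy's estimate give
$$|V|\le C|t|^{\nu-1},\qquad DV=t^{-1}\big(A+O(\varepsilon(t))\big).\tag{4}$$
So $\Phi$ changes distances there by a factor $1+O(\eta/|t|)$. For large $R$ and $y\in\mathcal B_t$, the map $x\mapsto y-\eta V(x)$ is a contraction of the doubled ball into its interior. Its fixed point defines a holomorphic branch $\Phi^{-1}(y)$. Consequently, for both signs,
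$$\|\hat\gamma(t\pm\eta)-\Phi^{\pm1}(\hat\gamma(t))\|_{t\pm\eta}\le C\eta^2\varepsilon(t)/|t|.\tag{5}$$

By (4), on $\mathcal B_t$ we have
$$(1\pm\eta/t)^{1-\nu}D\Phi^{\pm1}=I\pm\frac\eta t\big(A+(1-\nu)I\big)+O\Big(\frac{\eta\varepsilon(t)}{|t|}\Big).$$
By Lemma A.1(iii), $A+(1-\nu)I$ is positive semidefinite in our norm. Use $|1+z|\le1+\operatorname{Re}z+|z|^2/2$ on each eigenspace. The Lipschitz constant of $\Phi^{\pm1}$ on $\mathcal B_t$, from $\|\cdot\|_t$ to $\|\cdot\|_{t\pm\eta}$, is then at most
$$1+C\eta\frac{\max(\pm\operatorname{Re}t,0)}{|t|^2}+C\frac{\eta\varepsilon(t)}{|t|}.\tag{6}$$

**Step 3: Running GD toward the singularity from both sides.** On $\mathcal O$, we have $\hat\gamma\to\gamma$ uniformly and $\hat\gamma'=V(\hat\gamma)+O(\eta)$. Let $\gamma_X$ solve the EoM with $\gamma_X(ir)=\hat\gamma(ir)$. The set $\mathcal O$ is a rectangle in the coordinate $\log t$. By (3) and Gronwall's inequality along segments in that coordinate, $\gamma_X$ is holomorphic on $\mathcal O$, and
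$$\gamma_X=\hat\gamma+O(\eta),\qquad|\gamma_X(t+\eta)-\Phi(\gamma_X(t))|\le C\delta\quad\text{if }[t,t+\eta]\subset\mathcal O.\tag{7}$$

Let $\Sigma_+=\{\pi/4\le\arg t\le7\pi/4\}$, $\Sigma_-=\{|\arg t|\le3\pi/4\}$ and $N=\lceil3r/\eta\rceil$. Define
$$\gamma_\pm(t)=\Phi^{\pm N}\big(\gamma_X(t\mp N\eta)\big),\qquad t\in\Sigma_\pm,\quad R\eta\le|t|\le r.$$
To justify this definition, put $t_j=t\mp(N-j)\eta$. Then $t_0\in\mathcal O$, all $t_j$ lie in $\Sigma_\pm$, and $|t_j|\ge(|t|+(N-j)\eta)/3$. At most $|t|/\eta$ indices $j<N$ have $\pm\operatorname{Re}t_j>0$. Hence
$$\sum_{j<N}\eta\frac{\max(\pm\operatorname{Re}t_j,0)}{|t_j|^2}\le3,\qquad\sum_{j<N}\frac{\eta\varepsilon(t_j)}{|t_j|}\le C.$$
All products of consecutive factors (6) are therefore bounded by $C$, and the defects (5) sum to $O(\eta)$.

By induction, the $j$th iterate is within $C\eta$ of $\hat\gamma(t_j)$ in $\|\cdot\|_{t_j}$. The induction continues because the radius of $\mathcal B_{t_j}$ is at least $\eta\sqrt{R/3}>C\eta$. Thus $\gamma_\pm$ are well defined and holomorphic, with
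$$|\gamma_\pm(t)-\hat\gamma(t)|\le C\eta|t|^{\nu-1}.\tag{8}$$

The same product bound has two further consequences. First, the orbits defining $\gamma_\pm(t)$ and $\gamma_\pm(t+\eta)$ differ by $O(\delta)$ at their first common time, by (7). Hence
$$|\gamma_\pm(t+\eta)-\Phi(\gamma_\pm(t))|\le C\delta|t|^{\nu-1}.\tag{9}$$
Second, if $\operatorname{Im}t=r/2$ and $|\operatorname{Re}t|\le r/2$, then all $t_j$ lie in $\mathcal O$, for both signs. Comparing both orbits with $\gamma_X(t_j)$ gives
$$|\gamma_+(t)-\gamma_-(t)|\le C\delta/\eta.\tag{10}$$

**Step 4: The rescaled solutions agree.** Put
$$\Gamma_\pm(s)=\eta^{-\nu}(\gamma_\pm(\eta s)-\theta_*),\qquad\Delta=\Gamma_+-\Gamma_-.$$
Consider the trapezoid
$$Q=\{R\le\operatorname{Im}s\le r/(2\eta),\ |\operatorname{Re}s|\le\operatorname{Im}s\}.$$
Since $\nu<1$, (8) gives $|\Delta|\le C$ on its bottom side, and (10) gives $|\Delta|\le C\delta\eta^{-2}$ on its top side.

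For $s$ on a slanted side, let $s'=s\pm1$ be its horizontal neighbor in $Q$. Then $|s'|\le|s|-1/2$. By (4) and (9), there is a constant $C_1$ with
$$|\Delta(s')|\ge(1-C_1/|s|)|\Delta(s)|-C\delta\eta^{-2}.\tag{11}$$
Set $q=4C_1+4$ and require $R\ge q$. For an arbitrary $\kappa>0$, apply the maximum principle on $Q$ to
$$F(s)=s^{-q}e^{-i\kappa(s-iR)}\Delta(s).$$
If $|F|$ is maximal at a point $s$ on a slanted side, then $|F(s')|\le|F(s)|$ implies
$$|\Delta(s')|\le\Big(1-\frac1{2|s|}\Big)^q|\Delta(s)|\le\Big(1-\frac q{4|s|}\Big)|\Delta(s)|.$$
Together with (11), this gives $|\Delta(s)|\le C|s|\delta\eta^{-2}\le C\delta\eta^{-3}$. Wherever on the boundary the maximum lies, we therefore have
$$\max_Q|F|\le C+Ce^{\kappa r/(2\eta)}\delta\eta^{-3},$$
with $C$ independent of $\kappa$. By (2), the last term tends to zero for each fixed $\kappa$.

By (8) and Montel's theorem, a subsequence of $\Gamma_\pm$ converges locally uniformly on the interior of $\Sigma_\pm\cap\{|s|>R\}$. The limits $\Gamma^0_\pm$ satisfy
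$$\Gamma^0_\pm(s)=s^\nu\big(v+O(|s|^{-1/2})\big).\tag{12}$$
For $\operatorname{Im}s>\max(R,|\operatorname{Re}s|)$, the bound on $F$ gives
$$|\Gamma_+^0(s)-\Gamma_-^0(s)|\le C|s|^qe^{-\kappa(\operatorname{Im}s-R)}.$$
Letting $\kappa\to\infty$ shows that $\Gamma_+^0=\Gamma_-^0$ on this open set.

**Step 5: Contradiction.** By (9), Lemma A.1(i) and the homogeneity of $V_0$,
$$\Gamma_+^0(s+1)=\Gamma_+^0(s)+V_0(\Gamma_+^0(s))\qquad(\operatorname{Re}s<-R-1).$$

In case (P), this polynomial recursion extends $\Gamma_+^0$ from a left half-plane to an entire function. By the identity theorem, the extension equals $\Gamma_+^0$ on its whole domain. By Step 4, it also equals $\Gamma_-^0$ on its whole domain. These two domains cover $\{|s|>R\}$ in the plane. Since $\nu<0$, (12) shows that the entire function is nonzero and tends to zero at infinity. This contradicts Liouville's theorem.

In case (M), the nonconstant function $\zeta=\ell\cdot\Gamma_+^0$ satisfies $\zeta(s+1)=\zeta(s)-a\zeta(s)^{-k}$. It therefore extends meromorphically to $\mathbb C$. The same identity argument gives $|\zeta(s)|\asymp|s|^\nu$ in all directions. So $\zeta$ has a pole at infinity of order $\nu=1/(k+1)$, which is not an integer. This is again a contradiction. ∎

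### A.4 Proofs of Corollaries 4.1–4.3

Choose a connected open $\Omega^+$ with $\Omega\Subset\Omega^+\Subset D$, and let $M$ be the constant in (1) for its closure. We first record the classical truncation argument [2, 6].

**Lemma A.3.** *There is $\eta_1\in(0,\eta_0]$ with the following property. Suppose that $\eta\le\eta_1$ and $\sup_\Omega|\xi_j|\le(2e\eta)^{-j}$ for $1\le j<n$. Then $X_n$ is admissible, it is bounded on $\Omega$ independently of $n$ and $\eta$, and $\sup_B|E_{X_n}|\le e^{-n}$.*

*Proof.* Replace the learning rate by a complex number $h$ with $|h|\le e\eta$. Since $|h^j\xi_j|\le2^{-j}$ for $1\le j<n$, the field is uniformly bounded on $\Omega$. For small $\eta_1$, its error on $B$ is holomorphic in $h$ and bounded by $1$. The error vanishes to order $n+2$ at $h=0$, so Schwarz's lemma at $h=\eta$ gives the claim. ∎

*Proof of Corollary 4.1.* The lower bound follows from Theorem 3.1. For the upper bound, apply (1) and Lemma A.3 with $n=\lfloor1/(2eM\eta)\rfloor$. ∎

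*Proof of Corollary 4.2.* For large $n$, put $\eta=2C_0/n$ and $\kappa=1/(4eC_0)$, so that $(2e\eta)^{-1}=\kappa n$. Theorem 3.1 rules out an error bound $e^{-n}=e^{-2C_0/\eta}$. By Lemma A.3, some $1\le j<n$ must therefore have $\sup_\Omega|\xi_j|>(\kappa n)^j$. By (1), $j>\kappa n/M$. Lemma A.2, applied on $\Omega^+$ to $\xi_j/(Mj)^j$, gives
$$\langle\log|\xi_j|\rangle_B\ge j\log(Mj)+\omega^{-1}j\log(\kappa/M).\qquad∎$$

*Proof of Corollary 4.3.* Put $L=\log(1/\epsilon)$. Lemma A.3 with $n=\lceil L\rceil$ gives $\eta_*\ge1/(2eM\lceil L\rceil)$ for small $\epsilon$.

Conversely, suppose that $n$ and $\bar\eta$ satisfy the defining conditions. At the learning rate
$$\eta=\min\{\bar\eta,\ \eta_1,\ 1/(2eM(n+1))\},$$
the field $X_n$ is admissible. Theorem 3.1 gives $\eta\le C_0/L$. For small $\epsilon$, either $\bar\eta\le C_0/L$ and we are done, or $n+1\ge L/(2eMC_0)$.

In the second case, Corollary 4.2 supplies $j\in[an,n)$ and $\theta\in B$ with $|\xi_j(\theta)|\ge(cj)^j$. As a function of the learning rate, $X_n(\theta)$ is a polynomial of degree at most $n$, bounded by $e^L$ on $[0,\bar\eta]$. Bernstein's growth inequality bounds it by $(3+\sqrt8)^ne^L$ on the complex disc of radius $\bar\eta$. Cauchy's estimate now gives
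$$\bar\eta^{\,j+1}(cj)^j\le6^ne^L\le C^{j+1},$$
because $n$ and $L$ are $O(j)$. Hence $\bar\eta=O(1/j)=O(1/L)$. ∎

### A.5 Proof of Theorem 5.1

For (a) and (b), extend the features to a convex complex neighborhood and let the remaining weights range over all complex values. Let $D$ be the complement of the zeros of the partition functions in (a), or of the activation poles in (b). We have removed a proper analytic subset with no real points, so $D$ is connected and contains $B$. After relabeling the samples, choose a real $\psi_0$ with $\phi:=\phi_1(\psi_0)\ne0$. Put $\chi=|D\phi_1(\psi_0)^\top\phi|^2/|\phi|^4$.

**(a)** Let there be $J\ge2$ classes, and put $Z_i=\sum_{c=1}^Je^{W_c\cdot\phi_i}$. Up to a holomorphic term, $g$ is the sample mean of $\nabla Z_i/Z_i$. Take $\psi=\psi_0$, $W_1=z\phi/|\phi|^2$, and all other rows zero, where $e^z=-(J-1)$. At this point $Z_1=0$ and
$$\nabla Z_1\cdot\nabla Z_1=J(J-1)|\phi|^2+\chi(J-1)^2z^2.$$
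This is nonzero for at least one of $z=\log(J-1)+\pi i$ and $z=\log(J-1)+3\pi i$.

Near such a point, use $Z_1$ as a coordinate and write $Z_i=Z_1^{m_i}u_i$. Here $m_i\ge0$, $m_1=1$, and $u_i$ is not identically zero on $\{Z_1=0\}$. Choose a nearby point $\theta_*$ of this hypersurface at which all $u_i$ are nonzero. Near $\theta_*$,
$$g=\bar m\,\nabla Z_1/Z_1+\text{holomorphic},$$
where $\bar m>0$ is the mean of the $m_i$. Thus (M) holds with $k=1$.

**(b)** The poles of $\sigma$ are simple, nonzero and purely imaginary. For a pole $z$, put $Z=w_1\cdot\phi_1-z$. At $\psi=\psi_0$ and $w_1=z\phi/|\phi|^2$, we have $Z=0$ and $\nabla Z\cdot\nabla Z=|\phi|^2+\chi z^2$. Choose $z$ so that this is nonzero.

Move to a nearby generic point of $\{Z=0\}$. There $a_1\ne0$, and any polar set $\{w_j\cdot\phi_i=z'\}$ through the point locally contains $\{Z=0\}$. Comparing affine hyperplanes at fixed $\psi$ shows that this requires $j=1$ and $\phi_i=(z'/z)\phi_1$.

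For such a sample, the coefficient of $1/Z$ in $\sigma(w_1\cdot\phi_i)$ is the nonzero real number $z/z'$ for tanh and sigmoid. For swish it is $z$. In each case the squares of these coefficients cannot cancel. So $f$ has leading polar term $ca_1^2/Z^2$ with $c\ne0$, and $g$ has leading polar term $-2ca_1^2\nabla Z/Z^3$. Thus (M) holds with $k=3$.

**(c)** A sum of squares of real polynomials has twice their maximum degree. So $\deg f\ge4$, and (P) holds. ∎

### A.6 Proof of Theorem 5.2

Write $\theta=\rho(p+x)$ with $x\perp p$, and put $s=\eta/\rho^2$ and $\mu=\eta\lambda$. The Hessian $H=\nabla^2f(p)$ annihilates $p$ and is positive definite on $p^\perp$.

By the recursion in [1, Theorem 3.3], $\xi_j$ is a linear combination of elementary differentials with $j+2$ factors $g$ and $j+1$ derivatives. The term $(Dg)^{j+1}g$ has coefficient $1/(j+2)$, as one sees by taking $g$ linear. Every other term has at least two undifferentiated factors $g$. Since $\nabla f$ is homogeneous of degree $-1$,
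$$\eta X_n(\theta)=\rho\sum_{1\le i+j\le n+1}\mu^is^jY_{ij}(p+x),$$
where the smooth fields $Y_{ij}$ depend only on $f$. They have three properties:

- Taking $f=0$ gives $Y_{i0}(u)=-u/i$.
- On the invariant ray through $p$ we have $g=\lambda\theta$, so $Y_{ij}(p)=0$ for $j\ge1$.
- Taking $\lambda=0$ gives $DY_{0j}(p)=-H^j/j$.

With $w=s+\dots+s^{n+1}$, the EoM becomes
$$\frac{\dot\rho}\rho=-\lambda_n+O\Big(\frac{w|x|}\eta\Big),\qquad\eta\dot x=-\sum_{j=1}^{n+1}\frac{(sH)^j}jx+O\big(w|x|(|x|+\mu)\big).$$
The constants depend only on $f$ and $n$. For small $|x(0)|$ and $\mu$, it follows that $\eta\frac d{dt}|x|\le-cw|x|$. Hence $|x|$ is nonincreasing and $\int_0^t w|x|\,dt'/\eta\le|x(0)|/c$. Therefore
$$\rho(t)=\rho(0)e^{-\lambda_nt+O(|x(0)|)}.$$
This proves global existence and, for a narrow enough cone, the norm estimate. Since $w$ is bounded below, $x(t)\to0$.

Now suppose that the directions of GD converge to $p$. The angle between consecutive iterates then tends to zero. Since $\nabla f(\theta)\perp\theta$, this gives $\rho_{k+1}/\rho_k\to1-\mu$, and thus $s_k\to\infty$. The transverse update is
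$$x_{k+1}=\frac{\rho_k}{\rho_{k+1}}\Big((1-\mu)x_k-s_k\big(Hx_k+O(|x_k|^2)\big)\Big).$$
So $|x_{k+1}|\ge2|x_k|$ for all large $k$. This is compatible with $x_k\to0$ only if $x_k=0$ eventually. ∎
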